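# A short proof that weight set decomposition finds all efficient extreme outcomes of a multiple objective linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

Benson and Sun proved that, for a multiple objective linear program with a nonempty, compact decision set, their basic weight set decomposition approach finds one new efficient extreme point of the outcome set per iteration and stops exactly when all have been found. We give a short, self-contained proof of this theorem under the same assumptions. A missing point is shown to yield an unexplored weight by minimizing one sum of squares over the convex hull of the points already found. No duality theorem, representation theorem for polyhedra or prior knowledge of the weight set partition is used. We also deduce the validity of the tree search implementation of the approach.

*Keywords:* Multiple objective linear programming; Efficient point; Outcome set; Weight set decomposition

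## 1. Introduction

Let $C$ be a $p\times n$ matrix with rows $c_1,\dots,c_p$, where $p\ge 2$, and consider the problem

$$\text{(MOLP)}\qquad \operatorname{Vmax}\ Cx\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge 0\}.$$

We assume throughout that the *decision set* $X$ is nonempty and compact. The *outcome set* $Y=\{Cx\mid x\in X\}$ is then nonempty, compact and convex. A point $v\in Y$ is *efficient* if $v$ is the only $y\in Y$ with $y\ge v$. We write $Y_{\rm E}$ for the set of efficient outcomes, and $X_{\rm ex}$, $Y_{\rm ex}$ for the sets of extreme points of $X$, $Y$. The set to be computed is

$$\mathcal E=Y_{\rm E}\cap Y_{\rm ex}.$$

Weight set decomposition goes back to Gal and Nedoma [9] and Zeleny [14]. Benson and Sun [4] use it to compute $\mathcal E$ as follows. They choose a positive weight vector, find an extreme outcome that maximizes the weighted sum, discard every weight for which that outcome is optimal, and repeat. Their main theorem [4, Theorem 5] says that the weights run out after exactly $|\mathcal E|$ iterations, with all of $\mathcal E$ found. The difficulty is to show that they cannot run out too early.

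Earlier treatments settle this point through the structure of the full decomposition. The proof in [4] imports from [2] a partition of the weight set into cells with nonempty, disjoint interiors, one for each point of $\mathcal E$. Przybylski, Gandibleux and Ehrgott [11] develop the corresponding theory for integer programs, and Ehrgott, Löhne and Shao [8] obtain a decomposition from geometric duality.

The shortest treatment known to us is that of Bachtler [1, Lemmas 2.1, 3.4 and 3.14, Corollary 3.15], in a more general setting. It identifies $\mathcal E$ with the extreme points of the *upper image*, the sum of the convex hull of the outcomes and an orthant. It then shows, by a representation theorem for closed convex sets, that the upper image is a polyhedron when $\mathcal E$ is finite. Finally, it invokes the theorem that each vertex of a polyhedron is the unique optimizer of some linear function.

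Our proof rests on the observation that much less is needed. A missing point $v$ need not be shown to be optimal for any weight. It only has to beat the finitely many points already found. A suitable weight is, up to a small perturbation, the vector of amounts by which the best convex combination of those points falls short of $v$. The upper image and the two structure theorems therefore drop out. What replaces them is the fact that a differentiable function has a minimum on a compact convex set, and has no feasible descent direction there.

The minimization device is classical. Lemma 1 below is in substance a form of Ville's theorem of the alternative [12], and it is proved in the nearest point manner of von Neumann and Morgenstern [13]; see also [7]. Using the positive part of a residual as a weight is familiar from Blackwell approachability [5] and regret matching [10]. The convex hull of the outcomes found so far also underlies inner approximation methods such as [6]. The theorems and algorithms below are those of [3,4]. Our contribution is the direct argument for them.

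Section 2 contains the key lemma, and Section 3 proves the main theorem. Section 4, which is not needed for that theorem, validates the implementation given in [4]. Section 5 illustrates the lemma, and Section 6 concludes.

## 2. Preliminaries

Let $e=(1,\dots,1)^{\rm T}\in\mathbb R^p$, and let $W^0$ be the set of vectors in $\mathbb R^p$ with all components positive. For $y\in Y$ and $w\in\mathbb R^p$, put

$$W(y)=\{w\in\mathbb R^p\mid \langle w,y'\rangle\le\langle w,y\rangle\ \text{for all }y'\in Y\},\qquad F(w)=\{y\in Y\mid w\in W(y)\}.$$

Let $\mathrm{LP}(w)$ be the problem of maximizing $w^{\rm T}Cx$ over $X$. Its optimal set is mapped by $C$ onto $F(w)$.

A *face* of a convex set $K$ is a nonempty convex subset $G$ such that, whenever a point of $G$ lies strictly between two points of $K$, both belong to $G$. Extreme points are the one-point faces. We use three elementary facts.

* **(F1)** The maximizers of a linear function over a nonempty compact convex set form a compact face, and a face of a face is a face. Both statements follow from the definition. Maximizing the coordinates one after another shows that every such set has an extreme point.
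* **(F2)** If $y\in Y_{\rm ex}$, then $\{x\in X\mid Cx=y\}$ is a compact face of $X$, again by the definition. By (F1), it contains a point of $X_{\rm ex}$.
* **(F3)** If $x\in X_{\rm ex}$, no $h\ne0$ is orthogonal to the normals of all constraints active at $x$, since otherwise $x\pm th\in X$ for small $t>0$. Thus $x$ is determined by its active constraints, and $X_{\rm ex}$ is finite.

The following lemma carries the whole difficulty of the theorem. For a vector $a$, let $a^+$ have components $\max\{a_j,0\}$.

**Lemma 1.** *Let $v\in\mathcal E$, and let $S$ be a nonempty finite subset of $Y\setminus\{v\}$. Then some $w\in W^0$ satisfies $\langle w,v\rangle>\langle w,y\rangle$ for all $y\in S$.*

**Proof.** Let $z$ minimize $f(z)=\|(v-z)^+\|^2$ over the compact set $\operatorname{conv}S$, and put $u=(v-z)^+$. Since $v$ is extreme, $Y\setminus\{v\}$ is convex, so it contains $z$. Since $v$ is efficient, $z\ge v$ fails, so $u\ne0$.

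The derivative of $t\mapsto(t^+)^2$ is $2t^+$, so $\nabla f(z)=-2u$. Minimality of $z$ therefore gives $\langle u,y-z\rangle\le0$ for every $y\in S$. Hence

$$\langle u,v-y\rangle\ \ge\ \langle u,v-z\rangle\ =\ \|u\|^2\ >\ 0\qquad\text{for all }y\in S.$$

These finitely many strict inequalities persist when $u\ge 0$ is replaced by $w=u+\varepsilon e\in W^0$ with $\varepsilon>0$ small. $\square$

## 3. Basic weight set decomposition approach

The approach of [4, Section 3] can be stated as follows.

* *Step 1.* Put $k=1$ and $W^1=W^0$. Take any $w^1\in W^1$ and any optimal extreme point $\bar x^1$ of $\mathrm{LP}(w^1)$.
* *Step 2.* If $\mathrm{LP}(w^k)$ has no optimal solution besides $\bar x^k$, put $x^k=\bar x^k$ and $y^k=Cx^k$. If it has others, take any extreme point $y^k$ of $F(w^k)$ and any $x^k\in X_{\rm ex}$ with $Cx^k=y^k$. Put $\mathrm{EY}^k=\{y^1,\dots,y^k\}$ and $W^{k+1}=W^k\setminus W(y^k)$.
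* *Step 3.* Stop if $W^{k+1}$ is empty. Otherwise take any $w^{k+1}\in W^{k+1}$.
* *Step 4.* Take any optimal extreme point $\bar x^{k+1}$ of $\mathrm{LP}(w^{k+1})$, increase $k$ by one, and return to Step 2.

By (F1) and (F2), all the required points exist.

**Theorem 1** (Benson and Sun [4, Theorem 5]). *Let $X$ be nonempty and compact. However the choices in Steps 1–4 are made, the approach stops at iteration $q=|\mathcal E|$, where $1\le q<\infty$, and $\mathrm{EY}^q=\mathcal E$.*

**Proof.** In both cases of Step 2, $y^k$ is an extreme point of the face $F(w^k)$, so $y^k\in Y_{\rm ex}$. It is efficient because it maximizes a weighted sum with positive weights. Thus $\mathrm{EY}^k\subseteq\mathcal E$.

The weight $w^k$ lies in $W(y^k)$ but in no $W(y^i)$ with $i<k$. Hence the points $y^k$ are distinct, and so are the points $x^k\in X_{\rm ex}$. By (F3), the approach stops at some iteration $r\ge1$.

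Suppose that some $v\in\mathcal E$ is not in $\mathrm{EY}^r$. Lemma 1 gives $w\in W^0$ with $\langle w,v\rangle>\langle w,y^i\rangle$ for $i=1,\dots,r$. This weight lies in no $W(y^i)$, so it belongs to $W^{r+1}$, which is empty. This contradiction shows that $\mathrm{EY}^r=\mathcal E$, and hence $r=|\mathcal E|$. $\square$

**Remark 1.** The partition that [4] takes as its starting point is now a consequence. The equality $W^{q+1}=\emptyset$ says that the cells $W^0\cap W(v)$, $v\in\mathcal E$, cover $W^0$. If $q\ge2$, Lemma 1 with $S=\mathcal E\setminus\{v\}$ gives a nonempty open set of positive weights that misses every cell except that of $v$. So each cell has interior points, and none can be omitted. The cells of distinct points $v,y$ meet only within the hyperplane $\langle w,v-y\rangle=0$, so their interiors are disjoint.

## 4. The Weight Set Decomposition Algorithm

The Weight Set Decomposition Algorithm [4, Section 4] specifies how Steps 2 and 3 are carried out. To validate it, we need only check that its choices are among those allowed in Theorem 1.

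When $\mathrm{LP}(w^k)$ has several optimal solutions, Step 2 uses the lexicographic procedure of [3], which we state without slack variables. Let $G_0$ be the optimal set of $\mathrm{LP}(w^k)$. For $i=1,2,\dots$, let $G_i$ be the set of minimizers of $\langle c_i,x\rangle$ over $G_{i-1}$. As soon as $G_i$ is a single point or $i=p$, return an extreme point $x^k$ of $G_i$ and $y^k=Cx^k$.

This choice is allowed. By (F1), $G_i$ is a face of $X$, so $x^k\in X_{\rm ex}$. Also $CG_0=F(w^k)$, and $CG_i$ is the set of minimizers of the $i$th coordinate over $CG_{i-1}$. Thus the final set $CG_i=\{y^k\}$ is a one-point face of $F(w^k)$.

Step 3 relies on the optimality test of the simplex method. For $x\in X_{\rm ex}$, let $D(x)$ be the finite set of vectors $x'-x$, where $x'$ is an extreme point joined to $x$ by an edge of $X$.

**Lemma 2.** *Let $x\in X_{\rm ex}$ and $w\in\mathbb R^p$. Then $w\notin W(Cx)$ if and only if $w^{\rm T}Cd>0$ for some $d\in D(x)$.*

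**Proof.** This is classical. A proof that covers degenerate extreme points is given in Appendix A. $\square$

The tree search keeps a list $L_k$ of *paths* $\pi=(d^1,\dots,d^k)$ with $d^i\in D(x^i)$. The list $L_0$ consists of the empty path.

* *Step 3.1.* Put $L_k=\{(\pi,d)\mid \pi\in L_{k-1},\ d\in D(x^k)\}$.
* *Step 3.2.* Stop if $L_k$ is empty. Otherwise take any $\pi=(d^1,\dots,d^k)\in L_k$.
* *Step 3.3.* If the system

$$w\ge e,\qquad w^{\rm T}Cd^i\ge1,\quad i=1,\dots,k,\tag{1}$$

  has a solution, take one as $w^{k+1}$ and go to Step 4. Otherwise delete $\pi$ from $L_k$ and return to Step 3.2.

**Theorem 2** (Benson and Sun [4, Section 4]). *Let $X$ be nonempty and compact. The Weight Set Decomposition Algorithm stops at iteration $q=|\mathcal E|$ with $\mathrm{EY}^q=\mathcal E$.*

**Proof.** For a path $\pi=(d^1,\dots,d^k)$, put

$$R(\pi)=\{w\in W^0\mid w^{\rm T}Cd^i>0,\ i=1,\dots,k\}.$$

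Every solution of (1) lies in $R(\pi)$, and every point of $R(\pi)$ has a multiple that solves (1). Hence only paths with $R(\pi)=\emptyset$ are deleted. We claim that, from Step 3.1 of iteration $k$ onward,

$$W^{k+1}=\bigcup_{\pi\in L_k}R(\pi).\tag{2}$$

This holds for $k=0$. For $\pi\in L_{k-1}$, Lemma 2 gives

$$R(\pi)\setminus W(y^k)=\bigcup_{d\in D(x^k)}R(\pi,d).$$

So Step 3.1 carries (2) from $k-1$ to $k$, and deletions preserve it.

Since $L_k$ is finite, the search ends. By (2), it either returns a point of $W^{k+1}$ or stops with $W^{k+1}=\emptyset$. The algorithm is therefore a run of the basic approach, and Theorem 1 applies. $\square$

## 5. Sample problem

In the sample problem of [4, Section 5], $Y$ is the quadrilateral with vertices $(0,0)$, $(3,-6)$, $(9,-6)$ and $(4,0)$, and $\mathcal E=\{(4,0),(9,-6)\}$. The weight $w^1=(1,1)$ yields $y^1=(4,0)$.

Apply Lemma 1 with $S=\{y^1\}$ and $v=(9,-6)$. Then $z=y^1$ and $u=(5,-6)^+=(5,0)$. The vector $u$ is not in $W^0$, which shows why the final perturbation is needed. Since

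$$\langle u+\varepsilon e,\,v-y^1\rangle=25-\varepsilon,$$

we may take $\varepsilon=1$. This gives $w^2=(6,1)\in W^2$, which yields $y^2=v$.

The two cells are the parts of $W^0$ where $5w_1\le6w_2$ and $5w_1\ge6w_2$. They cover $W^0$, so the approach stops.

## 6. Concluding observations

1. Theorem 1 follows from two facts: no outcome is found twice, and a missing efficient extreme outcome beats all the outcomes found so far for some positive weight.

2. The proof of Lemma 1 uses only the convexity of $Y$. In the proof of Theorem 1, the linear constraints defining $X$ serve only to bound the number of iterations.

3. The construction in Lemma 1 starts from the missing point $v$. It proves that a new weight exists, but it does not replace the search in Step 3, and we make no claim about running time.

## Appendix A

**Proof of Lemma 2.** Put $c=C^{\rm T}w$, so that $w\notin W(Cx)$ means that $x$ does not maximize $\langle c,\cdot\rangle$ over $X$. The "if" part is then immediate.

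For the converse, write all constraints of $X$, including nonnegativity, as $\langle a_j,\cdot\rangle\le\beta_j$. Let $J$ index those active at $x$, and put

$$K=\{d\mid\langle a_j,d\rangle\le0\ \text{for all }j\in J\}.$$

Since $x$ is not optimal and $X-x\subseteq K$, some $d\in K$ has $\langle c,d\rangle>0$. Among these, choose $d$ so that $I=\{j\in J\mid\langle a_j,d\rangle=0\}$ is as large as possible. The subspace

$$N=\{h\mid\langle a_j,h\rangle=0\ \text{for all }j\in I\}$$

contains $d\ne0$.

Suppose that $\dim N\ge2$. Then some nonzero $h\in N$ has $\langle c,h\rangle=0$. By (F3), after changing the sign of $h$ if necessary, $\langle a_j,h\rangle>0$ for some $j\in J$. So there is a largest $t\ge0$ with $d+th\in K$. At $d+th$, the constraints in $I$ remain tight, one in $J\setminus I$ becomes tight, and $\langle c,d+th\rangle=\langle c,d\rangle>0$. This contradicts the choice of $d$. Hence $N=\mathbb Rd$.

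The face of $X$ on which the constraints in $I$ are tight is therefore the compact segment $X\cap(x+\mathbb Rd)$. It contains $x+td$ for small $t>0$, so it is an edge. The extreme point $x$ is one endpoint, and the other is $x+sd$ for some $s>0$. Then $sd\in D(x)$ and $\langle c,sd\rangle>0$. $\square$
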